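# Learning Decision Trees Under Unknown Label Noise: A Corrected Loss Only Has To Exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss correction needs the noise transition matrix, which is seldom known, and a grid search for it takes time exponential in the number of classes. We show that a tree learner does not need to know the corrected loss, provided that one exists. Our algorithm learns trees of rank $r$ on $n$ features, under any feature distribution and any unknown class-conditional noise that admits a correction. It runs in time $n^{O(r)}$ times a polynomial in the number of classes $c$ and the accuracy and conditioning parameters. The same algorithm handles unknown instance-dependent noise that admits a correction and leaves the true label the most likely one, with $n^{O(r\log c)}$ in place of $n^{O(r)}$. It minimizes only an uncorrected loss. The main tool is a procedure that lists a pure cell of another class whenever a region is not dominated by one class, although it cannot tell which cells are pure.

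**INTRODUCTION AND RELATED WORK**

Sztukiewicz et al. (2024) examined whether loss design protects decision trees from label noise. They found that forward correction leaves the tree structure unchanged, that symmetric losses stall greedy growth, and that backward correction gave no measurable benefit. Both corrections (Patrini et al., 2017) also require the transition matrix $T$. Other work on trees studies the robustness of particular split criteria (Ghosh et al., 2017; Wilton & Ye, 2024), or tolerates corruption at rates below the target error (Blanc et al., 2022).

On clean data, trees of rank $r$ can be learned to any accuracy in time $n^{O(r)}$ (Ehrenfeucht & Haussler, 1989). This survives binary random noise (Sakakibara, 1993). Unknown noise rates are classically handled by trying all values on a grid (Kearns, 1998; Ralaivola et al., 2006), but with $c$ classes the grid has about $c^2$ dimensions. Estimators of $T$ (Patrini et al., 2017; Katz-Samuels et al., 2019; Li et al., 2021) need an accurate model of the noisy posterior or an optimization over a rich family of sets, and they give no efficient algorithm for trees. For linear classifiers, even a known singular $T$ can make multiclass learning hard for statistical query algorithms (Diakonikolas et al., 2025).

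We ask whether one tree learner can tolerate every noise process for which a corrected loss could have been designed. For class-conditional noise the answer is yes, at polynomial cost. For instance-dependent noise in which the true label remains the most likely, it is yes at quasi-polynomial cost. To our knowledge, these are the first distribution-free guarantees for trees under such unknown noise that avoid an exponential dependence on $c$.

We use three known ideas:

- the tree search of Ehrenfeucht and Haussler;
- improving a predictor by overwriting it on a subset (Globus-Harris et al., 2022; Tosh & Hsu, 2022);
- the determinant potential from linear bandits (Abbasi-Yadkori et al., 2011).

The new step is Theorem 2. Its doubling argument resembles the rank-halving argument of Nisan & Wigderson (1995).

**THEORETICAL ANALYSIS**

Features $x\in\{0,1\}^n$, $n\ge2$, follow an arbitrary distribution. They may be the outcomes of any $n$ candidate splits. The true class $f(x)\in[c]$, $c\ge2$, is computed by a tree of rank at most $r$, where $r\ge1$. A leaf has rank $0$. A larger tree has rank at most $r$ if one subtree of its root has rank at most $r-1$ and the other has rank at most $r$. Decision lists have rank at most $1$, and a tree with $s$ leaves has rank at most $\log_2 s$.

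We observe a one-hot label $\tilde y\in\mathbb R^c$. Its mean $t(x)=\mathbb E[\tilde y\mid x]$ is row $f(x)$ of an unknown matrix $T(x)$. A *cell* is a subcube of $\{0,1\}^n$. It is *pure* if $f$ is constant on it. All norms are Euclidean.

The first assumption is that some corrected loss exists. Think of $\langle L_a,\tilde y\rangle$ as the loss for predicting class $a$.

> **(C)** There are vectors $L_1,\dots,L_c$ of norm at most $\Lambda$, where $\Lambda\ge1$, such that $\langle L_a,t(x)\rangle=0$ when $f(x)=a$, and $\langle L_a,t(x)\rangle\ge1$ otherwise.

The backward-corrected 0–1 loss has this property. The learner is not given the vectors $L_a$. Let $q\in[c]$ bound the dimension of $\operatorname{span}\{t(x):f(x)=a\}$ for every $a$. Class-conditional noise has $q=1$, and $q=c$ is always valid.

The second assumption makes the classes identifiable. Leaf values are taken from a set $\mathcal V$, which is either the set of indicator vectors or the whole probability simplex.

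> **(M)** For some $\gamma\in(0,1]$, there are $v_1,\dots,v_c\in\mathcal V$, pairwise at least $\gamma$ apart, such that for all $x$ and all $v\in\mathcal V$,
> $$\|t(x)-v\|^2-\|t(x)-v_{f(x)}\|^2\ge\gamma\|v-v_{f(x)}\|^2 .$$

The two choices of $\mathcal V$ give the two usual leaf rules.

- *Plurality leaves.* Here $\mathcal V=\{e_1,\dots,e_c\}$ and $v_a=e_a$. Condition (M) says that the true label is more likely than each other label by at least $\gamma$. Squared error is twice the 0–1 loss, which is symmetric.
- *Mean leaves.* Here $\mathcal V$ is the simplex. Condition (M) holds for class-conditional noise whose rows are $\gamma$ apart, with $v_a$ the unknown $a$-th row.

**The existence of a corrected loss is enough to learn the tree.**

**Theorem 1.** *Assume (C) and (M). There is an algorithm that is given only $\mathcal V,r,q,\Lambda,\gamma$, parameters $\varepsilon,\beta\in(0,1)$, and independent noisy examples. With probability at least $1-\beta$, it outputs a tree $\hat h$ of rank at most $r$ such that*
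$$P\big(\|\hat h(x)-v_{f(x)}\|\ge\gamma/2\big)\le\varepsilon .$$
*Its running time and sample size are at most*
$$n^{O(r(1+\log q))}\cdot\operatorname{poly}\big(c,\Lambda,1/\gamma,1/\varepsilon,\log(1/\beta)\big).$$

Appendix A.3 gives the proof. With plurality leaves, the conclusion says that $\hat h$ has error at most $\varepsilon$ on the *clean* labels.

The algorithm uses the data only through statistical queries. In that model, a factor $n^{\Omega(r)}$ is needed for each fixed $r$ even without noise (Blum et al., 1994). Condition (C) cannot simply be dropped either. For two classes, (M) with plurality leaves is Massart noise, under which even conjunctions have superpolynomial statistical query complexity (Chen et al., 2020).

**Pure cells can be listed without being recognized.** If the $L_a$ were known, the average corrected loss would reveal whether a cell is nearly pure. Without them, label frequencies are ambiguous. The frequencies $(0.8,0.2)$ arise from a pure cell under 20% flips, and also from a cell with one eighth in the second class under 10% flips.

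For $\delta\in(0,1]$, define
$$S=(n+1)^r,\qquad J=\lceil\log_2(4q)\rceil,\qquad \tau=\frac{\delta^2}{10^5\,q\,\Lambda^2\,S^{2J+2}}. \tag{1}$$

**Theorem 2.** *Let $R\subseteq\{0,1\}^n$, and suppose that $m(C)=\mathbb E[\mathbf 1_{C\cap R}\,\tilde y]$ can be estimated within $\tau$ for every cell $C$. There is a procedure $\mathrm{Audit}(R)$ that lists at most $(3S^2)^{J+1}$ cells and has the following property.*

*Let $a$ be any class that has a vector $L_a$ as in (C) and whose label distributions span at most $q$ dimensions. If $P(x\in R,\ f(x)\ne a)>\delta$, then the list contains a pure cell $C$, of a class other than $a$, with $P(C\cap R)>\tau$.*

Appendix A.2 gives the proof. The idea is to show that any cell containing enough mass outside class $a$ must produce many linearly independent label means. Suppose one procedure always extracts $2^j$ of them from such a cell. We use it as a purity test in the tree search. If the search fails, some pure cell has also produced $2^j$ independent means. Unless that cell is the one we want, these means are annihilated by $L_a$. We can then work modulo them and extract $2^j$ more. After about $\log_2q$ doublings, no pure cell of class $a$ can fail the test.

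The learner repeatedly overwrites its prediction on a listed cell whenever that lowers the uncorrected loss. Theorem 2 implies that such a move exists until the prediction is accurate. Thus the zero-gain obstruction for symmetric losses can be removed by changing the set of moves.

**APPLICATIONS**

**Unknown class-conditional noise costs only a polynomial factor in the number of classes.** Let $\sigma(T)$ be the least distance from a row of $T$ to the convex hull of the other rows. It is at least the smallest singular value of $T$. When all classes occur, a corrected loss exists exactly when $\sigma(T)>0$.

**Corollary 3.** *Let $T$ be constant and unknown, and let $0<\sigma\le\sigma(T)$ be given. In time $n^{O(r)}\operatorname{poly}(c,1/\sigma,1/\varepsilon,\log(1/\beta))$, one can find with probability at least $1-\beta$ a tree of rank at most $r$ with the following property. Outside a set of probability $\varepsilon$, its value at $x$ is within $\varepsilon$ of row $f(x)$ of $T$, and its values determine whether two points have the same true class.*

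This covers every invertible matrix. It also covers some singular ones, such as four classes on a cycle, each flipped to either neighbour with probability $1/4$. Class names cannot be recovered without a further assumption, because one can permute the classes together with the rows of $T$.

**The wrong label may depend arbitrarily on the instance.**

**Corollary 4.** *Suppose each class $a$ keeps its label with an unknown probability $\theta_a\ge(1+\gamma)/2$ that does not depend on $x$. Let the other entries of $T(x)$ be arbitrary. Then clean error $\varepsilon$ is achievable with probability at least $1-\beta$ in time $n^{O(r)}\operatorname{poly}(c,1/\gamma,1/\varepsilon,\log(1/\beta))$.*

Theorem 1 also allows the flip rate to vary with $x$. For example, take $q$ annotators. Annotator $j$ changes class $a$ to a label $\pi_j(a)\ne a$ with probability $\eta_{aj}\in[\gamma,(1-\gamma)/2]$, where $\pi_1(a),\dots,\pi_q(a)$ are distinct. Instances may be assigned to annotators in any way that depends on $x$. The rates, the confusions and the assignment are all hidden. Then (C) and (M) hold with plurality leaves and $\Lambda=\sqrt c/\gamma^2$.

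Appendix A.4 verifies these applications.

**CONCLUSION**

Decision trees can be learned under unknown noise whenever a corrected loss exists and the margin condition (M) holds. The learner needs neither the loss nor the transition matrix. We assume that the clean label is exactly a tree, and our exponents are too large for direct practical use. The cost is polynomial for fixed $r$ and $q$. We have not determined whether the factor $\log q$ in the exponent is necessary.

## A Theory and proofs

### A.1 Tree search with an arbitrary stopping rule

We use the search of Ehrenfeucht and Haussler, with any rule for accepting or rejecting cells. The procedure $\mathrm{Search}(C,k)$ is as follows.

1. Examine $C$. If it is accepted, return it as a leaf. Otherwise, if $k=0$, fail.
2. For each literal $\ell$ on a free variable of $C$, run $\mathrm{Search}(C\wedge\ell,k-1)$, stopping at the first success. If none succeeds, fail.
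3. For the successful $\ell$, run $\mathrm{Search}(C\wedge\neg\ell,k)$. If it fails, fail. Otherwise join the two trees by a split on $\ell$.

**Lemma 5.** *$\mathrm{Search}(C,r)$ examines at most $S^2$ cells, all contained in $C$. If it succeeds, it returns a tree of rank at most $r$ that partitions $C$ into at most $S$ accepted cells. If it fails, it has rejected a pure cell.*

*Proof.* Suppose $C$ has $p$ free variables. We claim that $\mathrm{Search}(C,k)$ examines at most $(p+1)^{2k}$ cells and returns at most $(p+1)^k$ leaves. This is clear if $p=0$ or $k=0$. Otherwise it follows by induction from
$$1+2p\cdot p^{2k-2}+p^{2k}\le(p+1)^{2k},\qquad p^{k-1}+p^k\le(p+1)^k .$$
The rank bound holds by construction.

For the last statement, we show by induction on $p$ that if $f|_C$ has rank at most $k$ and $\mathrm{Search}(C,k)$ fails, then it rejects a pure cell. If $C$ is pure, $C$ itself is such a cell. Otherwise $k\ge1$, and $f$ has rank at most $k-1$ on $C\wedge\ell$ for some literal $\ell$. If the failure occurs in step 2, apply the induction hypothesis to the call on that cell. If it occurs in step 3, apply it to the call in step 3, since restricting a function does not increase its rank. ∎

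### A.2 Proof of Theorem 2

Write $\hat m(C)$ for the estimate of $m(C)$. Since $\|m(C)\|\le P(C\cap R)$, every estimate has norm at most $2$.

For a finite sequence $W$ of vectors, let
$$\Sigma_W=\tau^2I+\sum_{w\in W}ww^\top .$$
Call $u$ *new for $W$* if $u^\top\Sigma_W^{-1}u\ge1/\tau$. We write $WU$ for the concatenation of two sequences.

**The procedure.** $\mathrm{Explore}_0(C,W)$ returns the one-term sequence $(\hat m(C))$ if $\hat m(C)$ is new for $W$. Otherwise it returns $\bot$.

$\mathrm{Explore}_{j+1}(C,W)$ has three steps.

1. Run $\mathrm{Search}(C,r)$, accepting a cell $C'$ exactly when $\mathrm{Explore}_j(C',W)=\bot$.
2. For each rejected cell $C'$, let $U$ be the sequence returned for it, and compute $U'=\mathrm{Explore}_j(C,WU)$. If $U'\ne\bot$, return $UU'$.
3. If nothing has been returned, return $\bot$.

By induction, a sequence returned by $\mathrm{Explore}_j(C,W)$ consists of $2^j$ estimates for subcells of $C$. Each of its terms is new for $W$ extended by the preceding terms.

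$\mathrm{Audit}(R)$ runs $\mathrm{Search}(\{0,1\}^n,r)$, accepting $C$ exactly when $\mathrm{Explore}_J(C,\emptyset)=\bot$. It lists every cell passed to any call of $\mathrm{Explore}$. A call at level $j+1$ makes at most $2S^2$ calls at level $j$, so there are at most $(3S^2)^{J+1}$ calls in total.

Fix a class $a$ as in the theorem, and put
$$H=\operatorname{span}\{t(x):f(x)=a\},\qquad \eta(C)=P(x\in C\cap R,\ f(x)\ne a).$$
Then $L_a\perp H$, $\dim H\le q$, and
$$\eta(C)\le\langle L_a,m(C)\rangle . \tag{2}$$
Assume that every listed pure cell $C$ of a class other than $a$ has $P(C\cap R)\le\tau$. We must show that $\eta(\{0,1\}^n)\le\delta$.

Call a vector *faithful* if it lies within $2\tau$ of $H$.

**Step 1: a listed pure cell produces only faithful vectors.** Let $C$ be such a cell and let $C'\subseteq C$. If $C$ has class $a$, then $m(C')\in H$. Otherwise $\|m(C')\|\le\tau$ by assumption. In both cases $\hat m(C')$ is faithful.

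**Step 2: there is no sequence of $4q$ faithful estimates, each new for its predecessors.** Suppose $U$ is such a sequence, and let $M=\Sigma_U/\tau^2$. Appending $u$ to $W$ multiplies $\det\Sigma_W$ by $1+u^\top\Sigma_W^{-1}u$. Therefore
$$\det M\ge\tau^{-4q}.$$

Now write $M$ in blocks along $H\oplus H^\perp$. The block on $H$ has eigenvalues at most $1+16q/\tau^2\le17q/\tau^2$. The block on $H^\perp$ is the identity plus a positive semidefinite matrix of trace at most $4q\cdot4=16q$, so its determinant is at most $e^{16q}$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality). Hence
$$\tau^{-4q}\le\big(17q\,e^{16}/\tau^2\big)^q .$$
This gives $\tau^{-2}\le17e^{16}q<2\cdot10^8q$. But (1) gives $\tau^{-2}\ge10^{10}q^2$, a contradiction.

**Step 3: the answer $\bot$ bounds the mass outside class $a$.** Let $\delta_0=\delta/S^{J+1}$. Consider a call $\mathrm{Explore}_j(C,W)$ made during the audit, where every term of $W$ is faithful and $|W|+2^j\le2^J$. We claim that
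$$\mathrm{Explore}_j(C,W)=\bot\quad\Longrightarrow\quad\eta(C)\le S^j\delta_0 . \tag{3}$$

First let $j=0$. Each $w\in W$ satisfies $|\langle L_a,w\rangle|\le2\Lambda\tau$. Since $|W|<2^J<8q$,
$$L_a^\top\Sigma_WL_a\le\Lambda^2\tau^2(1+4|W|)\le32q\Lambda^2\tau^2 .$$
The vector $\hat m(C)$ is not new for $W$, so Cauchy–Schwarz gives
$$\langle L_a,\hat m(C)\rangle^2\le\big(L_a^\top\Sigma_WL_a\big)\big(\hat m(C)^\top\Sigma_W^{-1}\hat m(C)\big)\le32q\Lambda^2\tau .$$
By (2) and (1),
$$\eta(C)\le\Lambda\sqrt{32q\tau}+\Lambda\tau\le7\Lambda\sqrt{q\tau}\le\delta_0 .$$

Now assume (3) at level $j$, and suppose that $\mathrm{Explore}_{j+1}(C,W)$ returns $\bot$.

If its search succeeded, then $C$ is partitioned into at most $S$ cells $C'$ with $\mathrm{Explore}_j(C',W)=\bot$. Summing (3) over them gives $\eta(C)\le S^{j+1}\delta_0$.

If its search failed, Lemma 5 gives a rejected pure cell $C'$. The sequence $U$ returned for $C'$ is faithful by Step 1. The procedure called $\mathrm{Explore}_j(C,WU)$, and that call must have returned $\bot$. The sequence $WU$ is faithful, and $|WU|+2^j=|W|+2^{j+1}\le2^J$. So (3) at level $j$ gives $\eta(C)\le S^j\delta_0$. This completes the induction.

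**Step 4: the outer search succeeds.** If it rejected a pure cell $C$, then $\mathrm{Explore}_J(C,\emptyset)$ would have returned $2^J\ge4q$ vectors, each new for its predecessors. They would be faithful by Step 1, contradicting Step 2. By Lemma 5, the search therefore partitions the cube into at most $S$ accepted cells. Applying (3) to each gives
$$\eta(\{0,1\}^n)\le S^{J+1}\delta_0=\delta. \qquad ∎$$

### A.3 Proof of Theorem 1

Let $\delta=\varepsilon/(3S)$, define $\tau$ by (1), and set
$$\rho=\gamma/8,\qquad\kappa=\tau\gamma\rho^2/3 .$$

The algorithm maintains a predictor $h:\{0,1\}^n\to\mathcal V$, initially constant. A *patch* $(C,v)$ overwrites $h$ by $v\in\mathcal V$ on the cell $C$. The *stored values* are the initial value and the values of all patches so far. A patch lowers the risk $\mathbb E\|\tilde y-h(x)\|^2\in[0,2]$ by
$$G(C,v)=\mathbb E\big[\mathbf 1_C\|\tilde y-h\|^2\big]-(1+\|v\|^2)P(C)+2\big\langle v,\mathbb E[\mathbf 1_C\,\tilde y]\big\rangle . \tag{4}$$

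**The algorithm.** Each round draws a fresh sample, uses it for all estimates, and performs three steps.

1. Run $\mathrm{Search}(\{0,1\}^n,r)$. Accept $C$ if, for some stored value $v$, the estimate of $P(C\cap\{\|h-v\|>2\rho\})$ is at most $2\tau$. Use such a $v$ as the leaf value.
2. If the search succeeds, then for each leaf $(C,v)$ run $\mathrm{Audit}(R)$ with $R=C\cap\{\|h-v\|\le2\rho\}$.
3. For each cell examined in step 1 or listed in step 2, maximize the estimate of $G(C,v)$ over $v\in\mathcal V$. The maximizer is the sample plurality or the sample mean in $C$. If some estimated gain is at least $2\kappa$, apply one such patch and begin a new round. Otherwise output the tree from step 1.

The algorithm stops in any case after $\lfloor2/\kappa\rfloor+1$ rounds.

**Estimation.** In each round, $h$ is fixed before the sample is drawn. We require the following quantities to be estimated within $\kappa/5$, for all $3^n$ cells $C$ and all stored values $v$:

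- the three expectations in (4);
- $P(C\cap\{\|h-v\|>2\rho\})$;
- $\mathbb E[\mathbf 1_C\mathbf 1\{\|h-v\|\le2\rho\}\,\tilde y]$.

Each is the mean of a scalar or vector of norm at most $2$. With $N$ examples, the expected estimation error is at most $2/\sqrt N$. By McDiarmid's inequality and a union bound,
$$N=O\Big(\kappa^{-2}\big(n+\log\tfrac1{\kappa\beta}\big)\Big)$$
examples per round make all estimates in all rounds accurate with probability at least $1-\beta$. We work on this event.

By (4), every gain is then estimated within $\kappa$, uniformly over $v\in\mathcal V$. The intersection of two cells is a cell or is empty, so the estimates used by the audits are accurate within $\kappa/5\le\tau$.

Each applied patch lowers the risk by at least $\kappa$. There are therefore at most $2/\kappa$ patches, and the algorithm reaches a round without a patch. We analyze that round.

**The predictor is accurate on every pure cell considered.** Let $C$ be a pure cell of class $b$ considered in step 3. No patch was applied, so $G(C,v_b)<3\kappa$. On the other hand, (M) gives
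$$G(C,v_b)=\mathbb E\big[\mathbf 1_C\big(\|t-h\|^2-\|t-v_b\|^2\big)\big]\ge\gamma\,\mathbb E\big[\mathbf 1_C\|h-v_b\|^2\big].$$
By Markov's inequality,
$$P\big(C\cap\{\|h-v_b\|>\rho\}\big)\le\frac{3\kappa}{\gamma\rho^2}=\tau . \tag{5}$$

**The search in step 1 succeeds.** Let $C$ be an examined pure cell of class $b$. If a stored value $v$ lies within $\rho$ of $v_b$, then $\|h-v\|>2\rho$ implies $\|h-v_b\|>\rho$. By (5), $C$ is accepted. If no stored value lies within $\rho$ of $v_b$, then (5) says that $P(C)\le\tau$, and again $C$ is accepted. Lemma 5 now gives a tree $\hat h$ of rank at most $r$ with at most $S$ leaves.

**Each leaf contributes little error.** Fix a leaf $(C,v)$ and its set $R$. Acceptance implies $P(C\setminus R)\le3\tau$.

Suppose the audit of $R$ lists a pure cell $C'$ of class $b$ with $P(C'\cap R)>\tau$. By (5), some $x\in C'\cap R$ satisfies $\|h(x)-v_b\|\le\rho$. Since $\|h(x)-v\|\le2\rho$ on $R$, we get
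$$\|v-v_b\|\le3\rho<\gamma/2 . \tag{6}$$
The vectors $v_b$ are $\gamma$ apart, so at most one class satisfies (6).

If class $a$ satisfies (6), the audit lists no such cell of any other class. Theorem 2 then gives $P(R\cap\{f\ne a\})\le\delta$. If no class satisfies (6), Theorem 2 gives this bound for both $a=1$ and $a=2$, so $P(R)\le2\delta$. In either case,
$$P\big(C\cap\{\|v-v_{f(x)}\|\ge\gamma/2\}\big)\le3\tau+2\delta\le3\delta .$$
Summing over the leaves gives total error at most $3S\delta=\varepsilon$.

**Running time.** There are $O(1/\kappa)$ rounds. Each considers at most $S^2+S(3S^2)^{J+1}$ cells, at a cost per cell that is polynomial in $n$, $c$, $N$ and $1/\kappa$. Finally,
$$J\le3+\log_2q,\qquad \frac1\kappa=O\!\left(\frac{q\Lambda^2S^{2J+4}}{\gamma^3\varepsilon^2}\right).$$
These give the stated bounds. ∎

### A.4 Proofs for the applications

**Corollary 3.** Write $T_a$ for row $a$ of $T$. Projecting $T_a$ onto the convex hull of the other rows gives a unit vector $u_a$ with $\langle u_a,T_a-T_b\rangle\ge\sigma$ for all $b\ne a$. Let
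$$L_a=\big(\langle u_a,T_a\rangle\mathbf 1-u_a\big)/\sigma .$$
Since the rows sum to one, (C) holds with $\Lambda=(\sqrt c+1)/\sigma$.

Apply Theorem 1 with mean leaves, $q=1$, $v_a=T_a$ and $\gamma=\min(\sigma/2,\varepsilon)$. Outside a set of probability $\varepsilon$, the leaf value is at distance less than $\gamma/2$ from the correct row. Two such points of the same class have values less than $\gamma$ apart. Two such points of different classes have values more than $\sigma-\gamma\ge\gamma$ apart. ∎

We also check the two remarks preceding the corollary. If $p$ is a probability vector with $p_a=0$, then $\|e_a-p\|\ge1$. Hence $\|T^\top(e_a-p)\|$ is at least the smallest singular value of $T$, and so is $\sigma(T)$. If $\sigma(T)=0$, some row $T_a$ is a mixture of the others. When all classes occur, (C) would then force both $\langle L_a,T_a\rangle=0$ and $\langle L_a,T_a\rangle\ge1$.

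**Corollary 4.** Condition (M) holds with plurality leaves. For a leaf with value $e_a$, class $a$ satisfies (6). So the proof of Theorem 1 uses Theorem 2 on that leaf only for class $a$.

Run that audit on the two-outcome label $(\tilde y_a,1-\tilde y_a)$. The proof of Theorem 2 does not depend on the number of label coordinates. On class $a$, this label has the constant mean $(\theta_a,1-\theta_a)$, so we may take $q=1$. The vector $(\theta_a-1,\theta_a)/\gamma$ has norm at most $1/\gamma$, and its expected loss is
$$\big(\theta_a-P(\tilde y=e_a\mid x)\big)/\gamma .$$
This is $0$ on class $a$. On other classes it is at least $1$, because there $P(\tilde y=e_a\mid x)\le(1-\gamma)/2$. ∎

**The annotator example.** Condition (M) holds because the true label has probability at least $(1+\gamma)/2$. The label distributions of each class are mixtures of $q$ fixed vectors. Define $L_a$ to have coordinate $-1/\gamma$ at $a$, coordinate $(1-\eta_{aj})/(\gamma\eta_{aj})$ at $\pi_j(a)$, and coordinate $1/\gamma$ elsewhere.

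On class $a$, the expected loss is zero under every annotator. Every coordinate other than $a$ is at least $1/\gamma$. On other classes, the expected loss is therefore at least $(1-2P(\tilde y=e_a\mid x))/\gamma\ge1$. Every coordinate has absolute value at most $1/\gamma^2$, so $\|L_a\|\le\sqrt c/\gamma^2$. ∎
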